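# Continuous Linear Programming Problems with a Rough Matrix

Claude

*Autonomous unpublished manuscript*

## Introduction

Levinson [1], extending work of Tyndall [2], proved existence and duality theorems for continuous linear programs whose matrix $B$ varies continuously with time. Even for constant $B$ the extremals need not be unique, and the optimal value may have corners as a function of the data. Here it is asked what happens for a *typical* matrix of Levinson's class. For almost every continuous $B$, in a sense defined below, the extremals will be shown to be unique and the value infinitely differentiable. This holds simultaneously for all Lipschitz data with positive costs, positive right side and nonnegative kernel. For Hölder matrices the order of differentiability that can be guaranteed is finite, and it will be determined apart from an endpoint.

A prime denotes the transpose, and inequalities are read entry by entry. Let $B(t)$ and $K(t,s)$ be $n\times m$ matrices, $0\le t,s\le T$, and write

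$$\mathcal Kz(t)=\int_0^tK(t,s)z(s)\,ds,\qquad \mathcal K^*w(t)=\int_t^TK'(s,t)w(s)\,ds,\qquad \langle u,v\rangle=\int_0^Tu\cdot v\,dt.$$

The Primal and Dual Problems, posed for bounded measurable functions, are

$$\text{maximize }\langle\alpha,z\rangle\quad\text{subject to}\quad z\ge0,\quad Bz\le\gamma+\mathcal Kz,\tag{1.1}$$

$$\text{minimize }\langle\gamma,w\rangle\quad\text{subject to}\quad w\ge0,\quad B'w\ge\alpha+\mathcal K^*w.\tag{1.2}$$

Their optimal solutions are called extremals.

In [1, Theorem 3] the matrix $B$ is continuous, each entry is at each time either $0$ or at least a fixed $\delta>0$, and no column vanishes. The nonzero entries therefore occupy a fixed set $P$ of positions which meets every column. They have the form $e^{\beta_{il}(t)}$, where $\beta:[0,T]\to\mathbb R^P$ is an arbitrary continuous function. Thus for each $P$ Levinson's matrices form a Banach space. Fix $P$. For $0<\theta<1$ let $\mathcal B^\theta$ consist of the matrices for which $\beta$ is Hölder of exponent $\theta$, and let $\mathcal B^0$ be the whole space.

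A property is said to hold for *almost every* $B\in\mathcal B^\theta$ if, for every fixed $\bar\beta$ of that class, it holds with probability one for $\beta=\bar\beta+\xi$, where $\xi$ is the random function (3.1). The law of $\xi$ has compact support, so for a Borel property this implies prevalence in the sense of [3]. The proofs apply equally to any small multiple of $\xi$, so the matrices obtained are dense.

The data $(\alpha,\gamma,K)$ are called *admissible* if they are Lipschitz and

$$\alpha>0,\qquad\gamma>0,\qquad K\ge0.$$

By [1] both problems then have extremals and a common value $M$. A *smooth family* is a map from an open subset of $\mathbb R^d$ to admissible data which is $C^\infty$ in the Lipschitz norm. Its value at the parameter $\lambda$ is denoted by $M(\lambda)$. For fractional $r$, $C^r$ is the local Hölder class. Put

$$r_1=1+\frac12\Big(\theta+\frac1\theta\Big),\qquad r_2=\frac32+\frac1{2\theta},$$

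both being infinite for $\theta=0$. For $0<\theta<1$ one has $2<r_1<r_2$.

**Theorem 1.** *Let $0\le\theta<1$. For almost every $B\in\mathcal B^\theta$ the following hold for all admissible data. The extremals $z,w$ are unique up to null sets. For almost every $t$, the vector $z(t)$ and its $n$ slacks form a nondegenerate basic solution for the matrix $(B(t),I)$, and $w(t)$ is strictly complementary to it. The step functions formed from any extremals of the discrete problems* [1, (4.2), (4.5)] *converge to $z,w$ almost everywhere.*

**Theorem 2.** *Let $0\le\theta<1$. For almost every $B\in\mathcal B^\theta$, the value of every smooth family belongs to $C^r$ for all $1<r<r_1$. In particular it belongs to $C^2$, and if $\theta=0$ to $C^\infty$. The integrals $\int_0^tz$ and $\int_0^tw$ are of class $C^{r-1}$ in $\lambda$.*

**Theorem 3.** *Let $0\le\theta<1$, and let one smooth family be fixed in advance. Then for almost every $B\in\mathcal B^\theta$ the conclusions of Theorem 2 hold for this family for all $1<r<r_2$.*

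Neither exponent can be raised.

**Theorem 4.** *Let $0<\theta<1$, $n=2$, $m=1$, and let $P$ contain both positions. For a Lipschitz scalar $f$ consider the family*

$$K=0,\qquad\alpha=1,\qquad\gamma=(1,e^{\lambda+f(t)})',\qquad\lambda\in\mathbb R.\tag{1.3}$$

*For almost every $B\in\mathcal B^\theta$,*

(a) *if $f=0$, then $M$ belongs to no $C^r$ with $r>r_2$;*

(b) *there is an $f$ for which $M$ belongs to no $C^r$ with $r>r_1$.*

**Remark.** The roughness of $B$ is needed. If $B$ is Lipschitz, the choice $f=\beta_2-\beta_1$ in (1.3) makes $M$ a multiple of $\min(1,e^\lambda)$, and the dual extremal at $\lambda=0$ is not unique. The sign condition on $\alpha$, which is not imposed in [1], cannot be dropped either, as $n=m=1$, $K=0$, $\gamma=1$, $\alpha=\lambda$ shows. The endpoints $r=r_1,r_2$ are not decided here.

Duality under weaker continuity assumptions is treated by Wu [4]. Basic solutions were studied by Perold [5], and uniqueness under nondegeneracy hypotheses by Weiss [6] and Shindin and Weiss [7], all for constant matrices.

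The idea that a rough perturbation smooths a differential equation is taken from Catellier and Gubinelli [8] and Galeati and Gubinelli [9]. Theorem 1 of [9] gives a smooth flow for almost every continuous perturbation, and for a bounded vector field a $C^1$ flow when $\theta<1/4$. That theorem concerns initial value problems, whereas the optimality conditions here run both forward and backward in time. The structure of linear programming is used to solve them globally and to reach every $\theta<1$.

The number $r_2-2$ is the familiar exponent of spatial regularity of local times, and Lemma 3.1 uses Berman's method of local nondeterminism; see [10]. Bounds for Brownian local time that are uniform over a class of curves are due to Bass and Burdzy [11]. The cancellation in Lemma 4.2 is the usual one for concave-convex Hamiltonians; compare [12].

## 2. Instantaneous Problem

The space $\mathbb R^P$ carries the maximum norm. For $b\in\mathbb R^P$ let $B_b$ have entries $e^{b_{il}}$ on $P$ and $0$ elsewhere. For $y=(x,p)$, with $x>0$ in $\mathbb R^n$ and $p>0$ in $\mathbb R^m$, let

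$$h(b;y)=\max\{p\cdot z:z\ge0,\ B_bz\le x\}=\min\{x\cdot w:w\ge0,\ B_b'w\ge p\}.\tag{2.1}$$

This is concave in $x$, convex in $p$, and homogeneous of degree one in each. If the nonzero entries of $B_b$ are at least $\delta$, every optimal pair satisfies

$$0\le z\le|x|/\delta,\qquad0\le w\le|p|/\delta,\tag{2.2}$$

since a larger entry of $w$ could be lowered. Scaling the rows and columns gives

$$h(b;y)=g(b-L(y)),\qquad g(b)=h(b;\mathbf 1,\mathbf 1),\qquad L(y)_{il}=\log x_i+\log p_l.$$

The function $g$ is nonincreasing and $g(b+c\mathbf 1)=e^{-c}g(b)$. Hence it is locally Lipschitz.

Call $x$ *singular* if it lies in the span of fewer than $n$ columns of $(B_b,I)$. Call $p$ singular if it lies in the span of fewer than $m$ columns of $(B_b',I)$. In each case the singular vectors form a finite union of hyperplanes, including the coordinate hyperplanes. These cut the positive orthant into open *chambers*.

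Suppose neither $x$ nor $p$ is singular, and let $z,w$ be optimal. Counting slacks, $z$ has at least $n$ positive entries and $w$ at least $m$. There are only $n+m$ complementary pairs, so exactly one member of each pair is positive. The columns used are independent, since otherwise $x$ or $p$ would be singular. Any other optimal $z$ is complementary to the same $w$ and hence coincides with $z$. The same holds for $w$. Thus the optimal pair is unique, and

$$z=Ax,\qquad w=A'p,\qquad h=p'Ax,\qquad\nabla_yh=(w,z),\tag{2.3}$$

where $A$ is the inverse of a square submatrix of $B_b$, bordered by zeros. This submatrix is determined by $w$ and its slacks, and also by $z$ and its slacks. A basic variable can vanish only at a singular vector, so the same $A$ serves throughout the chambers of $x$ and $p$. The basis also remains optimal under small changes of $b$.

Let $\Sigma_1$ be the set of $b$ for which at least one of $x=\mathbf 1$, $p=\mathbf 1$ is singular, and $\Sigma_2$ the set for which both are. Thus $b-L(y)\notin\Sigma_1$ means that neither $x$ nor $p$ is singular for $B_b$. Put

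$$D_\kappa(b)=\min(1,\operatorname{dist}(b,\Sigma_\kappa)),\qquad\kappa=1,2,$$

so that $D_1\le D_2$.

**Lemma 2.1.** *Let $b$ range over a bounded set and $y$ over a compact subset of the open orthant, and let $0<a\le1$.*

(a) *The points with $D_\kappa\le\rho$ fill a fraction at most $C(\rho/a)^\kappa$ of the ball of radius $a$ about $b$.*

(b) *In (2.3), $|A|\le C/D_2(b-L(y))$.*

(c) *The essential oscillation of $\nabla g$ on the ball of radius $2a$ about $b$ is at most $Ca/(a+D_1(b))$.*

**Proof.** In terms of the entries $e^{b_{il}}$, the set $\Sigma_\kappa$ is semialgebraic. Consider the triples $(B,x,p)$ for which $\operatorname{diag}(x)^{-1}B\operatorname{diag}(p)^{-1}$ lies in it. They form a set of dimension $\dim\Sigma_\kappa+n+m$, whose sections at fixed $B$ have dimension at most $n+m-\kappa$. Hence $\Sigma_\kappa$ lies in a real algebraic set of codimension at least $\kappa$. By Wongkew's theorem [13], the $\rho$-neighborhood of such a set fills a fraction at most $C(\rho/a)^\kappa$ of any ball of radius $a$. Since the exponential is bi-Lipschitz on bounded sets, (a) follows.

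For (b) it suffices by scaling to take $x=\mathbf 1$, $p=\mathbf 1$. Let $d_x,d_p$ be their distances from the singular vectors. By (2.2) the linear map $A$ is bounded by a constant on the ball of radius $d_x$ about $\mathbf 1$, and $A'$ on the ball of radius $d_p$. So $|A|\le C/\max(d_x,d_p)$. If this maximum is at most $1/2$, scaling by the nearest singular vectors moves $b$ into $\Sigma_2$. Hence $D_2(b)\le C\max(d_x,d_p)$, an inequality which is trivial otherwise.

Part (c) is clear if $D_1(b)\le4a$. Otherwise $D_1\ge D_1(b)/2$ on the ball, and $g$ is smooth there with

$$\partial g/\partial b_{il}=-w_ie^{b_{il}}z_l,\qquad dz=-A(dB)z,\qquad dw=-A'(dB)'w.$$

By (b), $|\nabla^2g|\le C/D_1(b)$ on the ball, which proves the lemma.

Now let $u=(w,z)\ge0$ be a bounded measurable function of $t$, and put

$$y=y_0+\mathcal Tu,\qquad y_0=(\gamma,\alpha),\qquad\mathcal Tu=(\mathcal Kz,\mathcal K^*w).\tag{2.4}$$

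For admissible data $y$ is positive and Lipschitz. Also

$$\langle\gamma,w\rangle-\langle\alpha,z\rangle=\int_0^T(x\cdot w-p\cdot z)\,dt,$$

and the integrand is nonnegative when $z,w$ are feasible. By [1, Theorem 3], therefore, $z$ and $w$ are extremals if and only if $u(t)$ is optimal in (2.1), with $b=\beta(t)$ and $y=y(t)$, for almost every $t$. Here, as in [1], functions may be corrected on a null set.

## 3. Proof of Theorem 1

For $j\ge1$ put $a_j=2^{-j}$ and $\tau_j=T/N_j$, where

$$N_j=\lceil(2^j/j^2)^{1/\theta}\rceil\quad(\theta>0),\qquad N_j=2^{j^2}\quad(\theta=0).$$

Let $\eta_{jk}\in\mathbb R^P$, $0\le k\le N_j$, be random vectors all of whose entries are independent, with density proportional to $\exp(-1/(1-v^2))$ on $(-1,1)$. Define

$$\xi=\sum_{j\ge1}\xi_j,\qquad\xi_j(t)=a_j\sum_k\eta_{jk}\,(1-|t/\tau_j-k|)_+.\tag{3.1}$$

The last factor will be called the *hat* at the node $k\tau_j$. If $\theta>0$, the Hölder seminorm of $\xi_j$ is $O(j^{-2})$. Thus for every $\theta$ the function $\xi$ ranges over a compact subset of the space in question. Also

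$$\tau_j\le C_\sigma a_j^{1/\sigma}\qquad\text{for every }\sigma>\theta.\tag{3.2}$$

From now on $\bar\beta$ is fixed and $\beta=\bar\beta+\xi$.

**Lemma 3.1.** *With probability one, for $\kappa=1,2$, for $0<\nu<\min(\kappa,1/\theta)$ and for every $R$, there is a $C$ with the following properties for all $\rho>0$. If $|b|\le R$ and $J$ is an interval of length at most $\rho$, then*

$$\operatorname{meas}\{t\in J:D_\kappa(\beta(t)-b)\le\rho\}\le C\rho^{1+\nu(1-\theta)}.\tag{3.3}$$

*If $f:[0,T]\to\mathbb R^P$ and its Lipschitz constant are bounded by $R$, then*

$$\operatorname{meas}\{t:D_\kappa(\beta(t)-f(t))\le\rho\}\le C\rho^\nu.\tag{3.4}$$

**Proof.** It suffices to treat fixed $\nu,R$ and small $\rho$. Choose $\mu\in(\nu,\kappa)$ and $\sigma\in(\theta,1)$ with $\mu\sigma<1$ and $\mu(1-\sigma)>\nu(1-\theta)$. Fix $b,J$, and let $Z$ be the left side of (3.3).

Let $t_1<\dots<t_q$ and $\Delta=t_q-t_{q-1}$. Take the least $j$ with $2\tau_j\le\Delta$. By (3.2), $a_j\ge c\Delta^\sigma$. The hat of level $j$ whose node is nearest to $t_q$ is at least $1/2$ at $t_q$ and vanishes at $t_1,\dots,t_{q-1}$. Condition on all coefficients except the one belonging to this hat. By Lemma 2.1(a), the probability that $D_\kappa(\beta(t_q)-b)\le\rho$ is then at most

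$$\min(1,C(\rho/a_j)^\kappa)\le C(\rho\Delta^{-\sigma})^\mu.$$

Repeating this for $t_{q-1},\dots,t_2$ and integrating gives

$$\mathbb EZ^q\le C_q\,\rho^{(q-1)(1+\mu(1-\sigma))}.$$

Since $q$ is arbitrary, the probability that $Z>\rho^{1+\nu(1-\theta)}$ decreases faster than any power of $\rho$. For dyadic $\rho$, let $b$ run through a $\rho/2$-net and $J$ through a cover of $[0,T]$ by $O(1/\rho)$ intervals. The Borel–Cantelli lemma gives (3.3) for these choices. The general case follows on enlarging $\rho$ by a bounded factor.

Let $\phi(\rho)$ be the left side of (3.4). Cut $[0,T]$ into intervals of length between $\rho/2$ and $\rho$. On each of them $f$ varies by at most $R\rho$, so by (3.3) each contributes at most $C\rho^{1+\nu(1-\theta)}$. An interval which contributes at all lies entirely in the set where $D_\kappa(\beta-f)\le C\rho^\theta$. Hence

$$\phi(\rho)\le C\rho^{\nu(1-\theta)}\phi(C\rho^\theta).$$

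Starting from $\phi\le T$, $k$ iterations give $\phi(\rho)\le C_k\rho^{\nu(1-\theta^k)}$. Applying this with a slightly larger $\nu$ proves the lemma.

Only samples for which the lemma holds will be considered. Since $\min(2,1/\theta)>1$, (3.4) gives, uniformly in such $f$ and for $0<\epsilon<1$,

$$\int_0^TD_1(\beta-f)^{\epsilon-1}\,dt\le C,\qquad\int_0^TD_2(\beta-f)^{-1}\,dt\le C.\tag{3.5}$$

**Proof of Theorem 1.** Let $z,w$ be extremals and define $y$ by (2.4). By (3.4) with $f=L(y)$, neither $x(t)$ nor $p(t)$ is singular, for almost every $t$. Section 2 now gives the assertions about bases and strict complementarity.

If $\tilde z$ is another extremal, pair it with the same $w$. The matrix $A(t)$ in (2.3) is then the same, so $z-\tilde z=A\,\mathcal K(z-\tilde z)$. By Lemma 2.1(b) and (3.5), $|A(t)|$ is integrable. Gronwall's lemma gives $z=\tilde z$. The argument for $w$ is the same with time reversed.

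Let $u^N$ be the step function formed from discrete extremals with $N$ steps, and $y^N$ the step function formed from the right sides of the discrete constraints. For large $N$ the $u^N$ are uniformly bounded by [1, (4.4), (4.9)]. (The latter bound applies to every dual extremal because $\gamma>0$.) If a subsequence converges weakly to $u$, then along it $y^N\to y=y_0+\mathcal Tu$ pointwise.

By discrete complementary slackness, $u^N(t)$ is optimal in (2.1) for $y^N(t)$ and the sampled matrix. Every cluster point along the subsequence is therefore optimal for $\beta(t),y(t)$. By (3.4) this problem has only one optimal pair, for almost every $t$. So the subsequence converges almost everywhere, its limit is $u$, and $u$ is the pair of extremals. By uniqueness the whole sequence converges weakly. The same argument then applies to the whole sequence, and the theorem is proved.

## 4. Averaged Problems

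The value will be approximated by the values of smooth problems, obtained by averaging over the fine scales of $\xi$. Let $\mathcal F_j$ be generated by the $\eta_{ik}$ with $i<j$, and put

$$H_j(t,y)=\mathbb E\,[h(\beta(t);y)\mid\mathcal F_j],\qquad G_j=\nabla H_{j+1}-\nabla H_j,$$

where $\nabla$ acts on $y$. Then $H_j$ is concave in $x$, convex in $p$, and homogeneous in each. Its gradient obeys (2.2) with a fixed $\delta$, and $\mathbb E[G_j\mid\mathcal F_j]=0$. Put also

$$\beta^j=\bar\beta+\sum_{i<j}\xi_i,\qquad e_j(t,y)=a_j+D_1(\beta^j(t)-L(y)).$$

Since $|\beta-\beta^j|\le2a_j$, the quantities $e_j$, $e_{j+1}$ and $a_j+D_1(\beta-L(y))$ are comparable. In the estimates below $a=a_j$, and $\epsilon>0$ is arbitrarily small and may change from line to line. Constants never depend on $j$.

**Lemma 4.1.** *The function $H_j$ is smooth in $y$. For $y$ in a compact subset of the open orthant, with nonrandom constants,*

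$$|\nabla^kH_j|\le Ca^{2-k}/e_j\quad(k\ge2),\qquad|G_j|+a|\nabla G_j|\le Ca/e_j,\tag{4.1}$$

$$|\partial_x\partial_pH_j|\le C/D_2(\beta(t)-L(y)).\tag{4.2}$$

**Proof.** The tail $\beta(t)-\beta^j(t)$ has a smooth even density, supported in the ball of radius $2a$, whose derivatives of order $k$ have integral norm $O(a^{-k})$. The function $H_j$ is the convolution of $g$ with this density, evaluated at $\beta^j(t)-L(y)$. In a derivative of order at least two, put one derivative on $g$ and the rest on the density. A constant may then be subtracted from $\nabla g$. Lemma 2.1(c) and the chain rule give the first bound, and with it the bound for $\nabla G_j$. The bound for $G_j$ follows from Lemma 2.1(c) as well, since $G_j$ is obtained from the difference of two averages of $\nabla g$ over that ball.

Let $D=D_2(\beta(t)-L(y))$. If $D\le16a$, (4.2) follows from (4.1). Otherwise $D_2(b-L(\tilde y))\ge D/2$ whenever $|b-\beta^j(t)|\le2a$ and $\tilde y=(\tilde x,\tilde p)$ is close to $y$. For each such $b$, the function $h$ is continuous, and near $y$ it is bilinear on each product of chambers, with $|A|\le C/D$. Cutting the segments $[x,\tilde x]$ and $[p,\tilde p]$ where they change chambers gives

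$$|h(b;x,p)-h(b;\tilde x,p)-h(b;x,\tilde p)+h(b;\tilde x,\tilde p)|\le(C/D)\,|x-\tilde x|\,|p-\tilde p|.$$

Averaging over $b$ proves (4.2).

Fix a smooth family and a closed cube of parameters. All estimates will be uniform on this cube. Consider the system

$$y=y_0+\mathcal Tu,\qquad u(t)=\nabla H_j(t,y(t)).\tag{4.3}$$

By (2.2), for large $c$ the right side maps the set of continuous functions with

$$y\ge y_0,\qquad|x(t)|\le ce^{ct},\qquad|p(t)|\le ce^{c(T-t)}$$

continuously into a uniformly Lipschitz part of itself. Schauder's theorem gives a solution. By Gronwall's lemma every positive solution lies in this set. Thus all solutions belong to the convex set $\mathcal Y$ of curves with Lipschitz constant at most $R$ in a compact box $Q$ of the open orthant. Here $Q,R$ are nonrandom and independent of $j$. By (3.5), uniformly for $y\in\mathcal Y$,

$$\int_0^T\frac{dt}{e_j(t,y(t))}\le Ca^{-\epsilon},\qquad\int_0^T|\partial_x\partial_pH_j(t,y(t))|\,dt\le C.\tag{4.4}$$

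These constants, and those derived from them, may depend on the sample.

**Lemma 4.2.** *Let $S(t)$ be the mean of $\nabla^2H_j(t,\cdot)$ over the segment joining two curves of $\mathcal Y$, which may coincide. Then $I-\mathcal TS$ is invertible on the continuous functions, and its inverse has norm at most $Ca^{-\epsilon}$.*

**Proof.** Write $S_{xx}=-U$, $S_{pp}=V$, $S_{px}=W$. The matrices $U,V$ are positive semidefinite. By (4.1) and (4.4), $\|S\|_1\le Ca^{-\epsilon}$ and $\|W\|_1\le C$. Suppose

$$\hat x=f_1+\mathcal K\hat z,\qquad\hat p=f_2+\mathcal K^*\hat w,\qquad\hat w=-U\hat x+W'\hat p,\qquad\hat z=W\hat x+V\hat p.$$

Let $Y$ and $F$ be the supremum norms of $(\hat x,\hat p)$ and $(f_1,f_2)$. In the identity $\langle\hat w,\hat x-f_1\rangle=\langle\hat p-f_2,\hat z\rangle$ the terms $\langle\hat p,W\hat x\rangle$ cancel, leaving

$$\langle U\hat x,\hat x\rangle+\langle V\hat p,\hat p\rangle=\langle f_2,\hat z\rangle-\langle\hat w,f_1\rangle\le C\|S\|_1FY.$$

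By the Schwarz inequality,

$$\|U\hat x\|_1+\|V\hat p\|_1\le C\|S\|_1(FY)^{1/2}.$$

Now apply Gronwall's lemma forward to $\hat x$ and backward to $\hat p$, treating $V\hat p$ and $U\hat x$ as given. Only $\|W\|_1$ enters the exponent. Hence $Y\le CF+C\|S\|_1(FY)^{1/2}$, and so $Y\le C(1+\|S\|_1^2)F$. Since $\mathcal TS$ is compact, the Fredholm alternative proves the lemma.

The difference of two solutions of (4.3) is annihilated by such an operator. So there is exactly one solution $y_j$, with $u_j=(w_j,z_j)$. For fixed $j$ this uses only the boundedness of $S$ and holds for every sample. By compactness and uniqueness $y_j$ depends continuously on the coefficients generating $\mathcal F_j$, and so is $\mathcal F_j$-measurable. By the implicit function theorem it is smooth in $\lambda$.

Let $\partial^k$ denote any derivative of order $k$ in $\lambda$. Then

$$\|\partial^ky_j\|_\infty+\|\partial^ku_j\|_1\le Ca^{1-k-\epsilon},\qquad k\ge1.\tag{4.5}$$

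Indeed, with $S=\nabla^2H_j(t,y_j)$, the difference $\partial^ku_j-S\partial^ky_j$ is a sum of terms

$$\nabla^{l+1}H_j\,(\partial^{k_1}y_j,\dots,\partial^{k_l}y_j),\qquad l\ge2,\quad k_i\ge1,\quad\sum k_i=k.$$

By (4.1), (4.4) and induction on $k$, each has integral norm at most $Ca^{1-l}a^{l-k-\epsilon}$. The other terms of $(I-\mathcal TS)\partial^ky_j$ are $\partial^ky_0$ and derivatives of $\mathcal T$ applied to lower derivatives of $u_j$. They obey the same bound in the supremum norm. Lemma 4.2 gives (4.5) for $y_j$, and it then follows for $u_j$.

Let $M_j=\langle\alpha,z_j\rangle$. By homogeneity $H_j=p\cdot\partial_pH_j$, so

$$M_j=\int_0^TH_j(t,y_j)\,dt-\langle w_j,\mathcal Kz_j\rangle.$$

On differentiating and using (4.3), the derivatives of $u_j$ cancel, and

$$\partial M_j=\langle\partial\alpha,z_j\rangle+\langle\partial\gamma,w_j\rangle+\langle w_j,(\partial\mathcal K)z_j\rangle.\tag{4.6}$$

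Finally, put $\|v\|_*=\sup_t|\int_0^tv|$. Integration by parts gives $\|\mathcal Tv\|_\infty\le C\|v\|_*$, and also $|\langle f,v\rangle|\le C\|v\|_*$ for $f$ bounded in the Lipschitz norm.

**Lemma 4.3.** *Suppose that for some $s>0$, uniformly on the cube,*

$$\|G_j(\cdot,y_j(\cdot))\|_*\le Ca_j^s.\tag{4.7}$$

*Then for $0<r<s$ the value $M$ is of class $C^{1+r}$ on the cube, and $\int_0^tz$, $\int_0^tw$ are of class $C^r$.*

**Proof.** With $S$ formed from $H_{j+1}$ and the curves $y_j,y_{j+1}$,

$$u_{j+1}-u_j=S(y_{j+1}-y_j)+G_j(\cdot,y_j),\qquad y_{j+1}-y_j=\mathcal T(u_{j+1}-u_j).$$

Lemma 4.2 therefore gives

$$\|y_{j+1}-y_j\|_\infty+\|u_{j+1}-u_j\|_*\le Ca^{s-\epsilon}.\tag{4.8}$$

Thus $y_j$ converges uniformly to some $y\in\mathcal Y$. For almost every $t$, $D_1(\beta(t)-L(y(t)))>0$, and $g$ is smooth near that point. At such $t$, $u_j(t)$ converges to $u(t)=\nabla_yh(\beta(t);y(t))$, the optimal pair in (2.1). By bounded convergence $y=y_0+\mathcal Tu$. So $u$ is the pair of extremals, and $M_j\to M$.

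Let $F_j(\lambda)$ be either $\partial M_{j+1}-\partial M_j$ or $\int_0^t(u_{j+1}-u_j)$. The increment of the last term of (4.6) is

$$\langle w_{j+1}-w_j,(\partial\mathcal K)z_{j+1}\rangle+\langle(\partial\mathcal K)^*w_j,z_{j+1}-z_j\rangle,$$

and the factors containing $\partial\mathcal K$ are bounded in the Lipschitz norm. Hence $\|F_j\|_\infty\le Ca^{s-\epsilon}$ by (4.8). By (4.5), $\|F_j\|_{C^l}\le Ca^{-l}$ for every integer $l$. The interpolation inequality for Hölder norms gives

$$\|F_j\|_{C^r}\le C\|F_j\|_\infty^{1-r/l}\|F_j\|_{C^l}^{r/l}\le Ca^{(s-\epsilon)(1-r/l)-r}.$$

This is summable in $j$ for small $\epsilon$ and large $l$, which proves the lemma.

## 5. Proof of Theorems 2 and 3

It remains to verify (4.7). Suppose that, given $\mathcal F_j$, the quantity $\Gamma(t)$ has mean zero and depends only on the two coefficients $\eta_{jk}$ whose nodes are adjacent to $t$. Suppose also that $|\Gamma|\le\chi$, where $\chi$ is $\mathcal F_j$-measurable. Then for any interval $J$,

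$$\Pr\Big\{\Big|\int_J\Gamma\Big|>j\Big(\tau_j\int_J\chi^2\Big)^{1/2}\Big\}\le Ce^{-cj^2}.\tag{5.1}$$

To see this, cut $J$ at the nodes. The integrals over the even pieces are conditionally independent, and so are those over the odd pieces. The squares of their bounds have sum at most $\tau_j\int_J\chi^2$. So (5.1) follows from Hoeffding's inequality, applied to each entry. By the Borel–Cantelli lemma, given $2^{O(j)}$ such integrals at each level $j$, almost surely all of them obey the bound for large $j$.

**Proof of Theorem 3.** Let $0<s<r_2-1$. Since $y_j$ is $\mathcal F_j$-measurable, (5.1) applies to $\Gamma=G_j(t,y_j(t))$ with $\chi=Ca/e_j$. By (4.4) and $e_j\ge a$, one has $\int\chi^2\le Ca^{1-\epsilon}$.

Take $J=[0,t]$, with $(t,\lambda)$ on a grid of mesh $a^{s+2}$. By (4.1) and (4.5), the integral has Lipschitz constant $O(a^{-2})$ in $(t,\lambda)$. Hence almost surely

$$\|G_j(\cdot,y_j)\|_*\le Cj\,\tau_j^{1/2}a^{1/2-\epsilon}+Ca^s.$$

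By (3.2) this is $O(a^s)$. Lemma 4.3, applied to countably many $s$ and cubes, proves the theorem.

**Proof of Theorem 2.** Now the family may depend on the sample. For $0<s<r_1-1$ it will be shown that almost surely

$$\sup_{y\in\mathcal Y}\|G_j(\cdot,y(\cdot))\|_*\le Ca^s.\tag{5.2}$$

This event depends only on $s,Q,R$, and countably many choices of these cover all families. So (5.2) and Lemma 4.3 give the theorem.

Cut $[0,T]$ into $2^j$ intervals $J$ of length $Ta$, with left endpoints $t_J$. For $t\in J$ and a constant vector $y\in Q$, put

$$\Phi(t,y)=\int_{t_J}^tG_j(v,y)\,dv.$$

Apply (5.1) to $G_j$ and $a\nabla G_j$, with $(t,y)$ on a grid of mesh $a^{s+2}$. By (4.1), both $\Phi$ and $a\nabla\Phi$ have bounded Lipschitz constants on $J\times Q$. Almost surely, then, for all $j$, $J$, $t\in J$ and $y\in Q$,

$$|\Phi|+a|\nabla\Phi|\le Cj\,a\,\tau_j^{1/2}\Big(\int_Je_j(v,y)^{-2}\,dv\Big)^{1/2}+Ca^{s+1}.$$

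For a curve $y\in\mathcal Y$ the chain rule gives

$$\int_{t_J}^tG_j(v,y(v))\,dv=\Phi(t,y(t))-\int_{t_J}^t\nabla\Phi(v,y(v))\,\dot y(v)\,dv.$$

Write $e(v)=e_j(v,y(v))$. The curve moves by $O(a)$ on $J$, so $e_j(v,y(t))$ is comparable to $e(v)$ for $t,v\in J$. Summing over $J$ gives

$$\|G_j(\cdot,y)\|_*\le Cj\,a\,\tau_j^{1/2}\sum_J\Big(\int_Je^{-2}\Big)^{1/2}+Ca^s.\tag{5.3}$$

Put $d_J=a^\theta+\min_Je$. Since $e$ varies by $O(a^\theta)$ on $J$ and $e\ge a$,

$$c\,e\le d_J\le2a^{\theta-1}e\qquad\text{on }J.$$

By the Schwarz inequality and (4.4), the sum in (5.3) is at most

$$\Big(\sum_Jd_J^{-1}\Big)^{1/2}\Big(\sum_Jd_J\int_Je^{-2}\Big)^{1/2}\le C\big(a^{-1-\epsilon}\big)^{1/2}\big(a^{\theta-1-\epsilon}\big)^{1/2}.$$

Thus the first term in (5.3) is at most $Cj\,\tau_j^{1/2}a^{\theta/2-\epsilon}$. With (3.2) this proves (5.2).

## 6. Proof of Theorem 4

Put $X=\beta_2-\beta_1$. For the family (1.3),

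$$M(\lambda)=\int_0^Te^{-\beta_1}\min(1,e^{\lambda+f-X})\,dt.$$

Hence the distribution $dM/d\lambda-d^2M/d\lambda^2$ is the image of the measure $e^{-\beta_1}dt$ under $X-f$.

Choose a smooth $\psi$, supported in $[-2,2]$, with $\psi(v)=v$ on $[-1,1]$ and with vanishing moments of all orders up to $r_2$. Put

$$F(\rho,v,f)=\int_0^T\psi\Big(\frac{X-f-v}\rho\Big)e^{-\beta_1}\,dt.$$

If $M\in C^r$ with $2<r\le r_2+1$, the image measure has a compactly supported density of class $C^{r-2}$. Taylor's formula then gives

$$\sup_v|F(\rho,v,f)|=O(\rho^{r-1}).\tag{6.1}$$

Let $\tau=\tau_j$ and $\rho=C_0\tau^\theta$, and let $X^\circ$ be $X$ with the contribution of $\xi_j$ removed. Take the nonrandom constant $C_0$ so large that, for every sample,

$$|X(t)-X^\circ(\tilde t)|\le\rho/2\qquad\text{if }|t-\tilde t|\le\tau.$$

Note that $\tau/\rho\to0$, that $a_j/\rho\ge c/j^2$, and that $j=O(\log(1/\rho))$.

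Fix an interval $U\subset[0,T]$ and place in it as many nonoverlapping intervals $J$ of length $\rho$ as possible. For large $j$, at least $c/\tau$ hats of level $j$ are supported in the middle thirds of these intervals. Since $X^\circ$ is bounded, there are a number $v\in\rho\mathbb Z$ and a set $\mathcal N$ of at least $c\rho/\tau$ such hats at whose nodes $|X^\circ-v|\le\rho/2$. Choose $v$ and $\mathcal N$ by a fixed rule from $X^\circ$, so that they are independent of $\xi_j$. On the supports of these hats $|X-v|\le\rho$, whatever $\xi_j$ may be.

Condition on everything except the second entries of the coefficients belonging to $\mathcal N$. Because $\psi$ is linear on $[-1,1]$, $F(\rho,v,0)$ is an affine function of these entries, with coefficients at least $c\tau/j^2$.

The entries have a log-concave density. Sums of independent log-concave variables are log-concave, and a log-concave density on the line is bounded by the reciprocal of its standard deviation [14]. So an affine function $Z$ of $q\ge1$ of the entries, with coefficients of modulus at least $c\tau/j^2$, satisfies

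$$\Pr\{|Z|\le j^{-3}\tau\sqrt q\}\le C/j.\tag{6.2}$$

Thus, with probability tending to one,

$$|F(\rho,v,0)|\ge cj^{-3}(\rho\tau)^{1/2}\ge cj^{-3}\rho^{r_2-1}.$$

Almost surely this occurs for infinitely many $j$. It contradicts (6.1) for $r>r_2$ and proves (a).

For (b), let $n_J$ be the number of hats of $\mathcal N$ in $J$. Let $f_J$ be the continuous function which vanishes outside $J$, equals $3\rho$ on its middle third, and is linear on the other two thirds. Its Lipschitz constant is $9$. Put

$$\Delta_J=F(\rho,v,f_J)-F(\rho,v,0).$$

On the supports of the $n_J$ hats, $\psi((X-f_J-v)/\rho)$ vanishes. So (6.2) applies to $\Delta_J$ with $q=n_J$ whenever $n_J\ge1$. Apply Markov's inequality to the sum of $\sqrt{n_J}$ over those $J$ for which the event in (6.2) occurs. With probability $1-O(1/j)$,

$$\sum_J|\Delta_J|\ge\tfrac12j^{-3}\tau\sum_J\sqrt{n_J}.$$

In the present case $\Sigma_1=\{b_1=b_2\}$. Hence (3.3), with $b=(0,v)$, gives $n_J\tau\le C\rho^{2-\theta-\epsilon}$. Since $\sum n_J\ge c\rho/\tau$, it follows that almost surely, for infinitely many $j$,

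$$\sum_J|\Delta_J|\ge cj^{-3}\tau^{1/2}\rho^{(\theta+\epsilon)/2}\ge8\rho^{r_1-1+\epsilon}.$$

The $\Delta_J$ of one sign carry at least half of this sum. Adding the corresponding $f_J$ gives a function $f\ge0$, supported in $U$ and with Lipschitz constant $9$, such that

$$|F(\rho,v,f)-F(\rho,v,0)|\ge4\rho^{r_1-1+\epsilon}.\tag{6.3}$$

Almost surely this is possible, with arbitrarily small $\rho$, for every $U$ with rational endpoints and every rational $\epsilon>0$.

Now choose disjoint such intervals $U_1,U_2,\dots$ successively. At stage $i$ obtain $\rho_i<1/i$, $v_i$ and $f_i$ from (6.3) with $U=U_i$ and $\epsilon=1/i$. The increment of $F$ is additive over functions with disjoint supports. Hence, by either adding $f_i$ to the sum already formed or omitting it, $|F(\rho_i,v_i,\cdot)|$ can be made at least $2\rho_i^{r_1-1+1/i}$. Take the later intervals so short that together they change this quantity by at most $\rho_i^{r_1-1+1/i}$. The resulting sum $f$ is Lipschitz, and

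$$|F(\rho_i,v_i,f)|\ge\rho_i^{r_1-1+1/i}\qquad\text{for all }i.$$

This contradicts (6.1) for every $r>r_1$, and Theorem 4 is proved.
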